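# The Label Cost of Efficient Invariance Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Different downstream tasks need different invariances, and $K$ augmentations give exponentially many candidate features. We ask how many labels a polynomial-time learner needs in order to do as well as if it had been told which feature to use. We consider squared loss, bounded labels, and linear heads on a whitened $D$-dimensional backbone whose unlabelled second moments are known. For arbitrary augmentations, we give a polynomial-time algorithm that matches the standard transfer bound of the best augmentation policy and feature width, up to a constant factor and an overhead of $\tilde O(K\sqrt{\tau})$ dimensions. Here $\tau$ generalises the average hitting time of the policy's augmentation walk. If learning parity with noise is hard, the square root is optimal in the worst case. For every power law of $\tau$ between $D$ and $D^2$, there are tasks that exhaustive search learns from $O(K)$ labels but on which polynomial-time learners need nearly $\sqrt\tau$, with $K$ an arbitrarily small power of $D$. The overhead can be replaced by a logarithmic factor when the augmentations have commuting sensitivity matrices, or act on the backbone through copies of a regular representation.

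## 1. Introduction

Most transfer learning in vision fits a readout on a pre-trained feature. The augmentations used in pre-training determine what that feature ignores, and tasks disagree about what should be ignored. Pose is a nuisance for object recognition, for example, but it is the target in pose estimation [10, 22].

Chavhan, Gouk, Li and Hospedales [7] respond by pre-training a population of features with diverse invariances on a shared backbone. They identify two difficulties. The grid of possible invariance strengths is exponential in the number $K$ of augmentations, and a new task arrives without a description of its preferences. Their method, QD4V, trains a small ensemble and lets the downstream labels weight its members. This leaves open whether any efficient method can compete with the *whole* grid.

Labels alone are no obstacle, since choosing among exponentially many candidates costs about $K$ extra dimensions [3]. Computation alone is no obstacle either, since with as many labels as backbone dimensions one can ignore invariances. The question is what happens when labels and time are both limited.

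In this paper we answer that question for linear heads on a shared backbone, under squared loss. The answer depends on how quickly the right augmentations explore the data. If the random walk that applies them has average hitting time $\tau$, then efficient selection costs about $\sqrt\tau$ labels in the worst case. On a rapidly mixing walk this is about $\sqrt D$. On a slowly mixing one it can approach $D$, and then nearly all the benefit of invariance is lost.

The natural algorithm would measure the task's sensitivity to each augmentation and choose a policy accordingly. These measurements are too noisy. Our algorithm starts by assuming that the task is invariant to everything. In each round it either certifies that its current feature fits the task, or proves that some particular augmentation is more harmful than it had assumed.

In summary, in the setting of Section 3.1 we prove three main results.

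- A polynomial-time learner competes with the standard transfer bound of every augmentation policy, with overhead $\tilde O(K\sqrt\tau)$ (Theorem 1). It needs no group structure, exact invariance or correctly specified model.
- Assuming that learning parity with noise (LPN) is hard, this is optimal in the worst case up to arbitrarily small powers of $D$, throughout $D\le\tau\le D^2$ (Theorem 2).
- For commuting sensitivity matrices and regular equivariant backbones, a logarithmic factor suffices (Theorem 4).

## 2. Related Work

**Invariance learning:** Augmentation strengths have been learned by gradient descent [4], by marginal likelihood [12], and by conditioning a network on them [8]. Other work fuses features with different invariances [7, 10, 22]. The generalisation bound in [7] concerns a fixed ensemble. We know of no earlier polynomial-time guarantee against all policies, for general augmentations, that applies with far fewer labels than backbone dimensions.

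**Theory of invariant features:** Our benchmark is the usual guarantee for a spectral feature trained with one given policy [11, 13]. The benefit of a known group is quantified in [21]. The closest work is by Soleymani, Tahmasebi, Jaillet and Jegelka [20], who give polynomial-time algorithms for learning under exact group invariance and for discovering exact symmetries. We allow approximate invariance to arbitrary transformations, and we prove a matching computational lower bound. Kiani et al. [15] show that learning can be hard even when the symmetry is known. Our hard tasks become one-dimensional once it is known.

**Selection and computation:** Aggregation competes with $M$ linear estimators at statistical cost $\log M$, but it evaluates all of them [3]. Cryptographic gaps between efficient and unrestricted sample complexity go back to [9], and square-root thresholds occur in tensor completion [2]. Our tests build on the fact that quadratic functionals can be estimated from about $\sqrt D$ labels [17]. The new ingredients are the particular functionals and the way they guide the search. Theorem 4 combines singular value thresholding [16] with Minsker's matrix mean estimator [19]. Low rank in the group Fourier domain, which it exploits, also appears as the implicit bias of linear equivariant networks [18].

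## 3. Methodology

### 3.1. Background

A task is a distribution of pairs $(x,y)$ with $|y|\le1$. A frozen backbone $\phi:\mathcal X\to\mathbb R^D$ is whitened on the task's inputs, so $\mathbb E[\phi(x)\phi(x)^\top]=I$. The best linear readout is $\theta=\mathbb E[y\phi(x)]$, and it satisfies $\|\theta\|\le1$. Any other readout $u$ has excess squared loss $\|u-\theta\|^2$.

There are $K$ augmentations $T_1,\dots,T_K$, which may be random. Their *sensitivity matrices* are

$$L_j=\tfrac14\,\mathbb E\big[(\phi(x)-\phi(T_jx))(\phi(x)-\phi(T_jx))^\top\big].\tag{1}$$

If $T_j$ preserves the input distribution, then $0\preceq L_j\preceq I$. Otherwise we rescale $L_j$ so that this holds. The task's sensitivity to $T_j$ is

$$s_j=\theta^\top L_j\theta\in[0,1].$$

The vector $s$ is a task-side analogue of the invariance phenotype in [7].

The whitening and the matrices $L_j$ depend only on unlabelled data, and we assume that the learner knows them. It also receives $m\ge2$ independent labelled examples. It does not know $s$.

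### 3.2. Visual Pre-training

A *policy* is a probability vector $p$ over the augmentations. Write $L_p=\sum_jp_jL_j$ and $s(p)=\sum_jp_js_j$, and let $\mu_1(p)\le\dots\le\mu_D(p)$ be the eigenvalues of $L_p$.

Among whitened linear heads of width $d$, the one most invariant to $p$ is given by the first $d$ eigenvectors. Let $P_{p,d}$ be the projection onto them. Applying it to the sample mean of $y\phi(x)$ gives expected excess risk at most

$$\|(I-P_{p,d})\theta\|^2+\frac dm\ \le\ \frac{s(p)}{\mu_{d+1}(p)}+\frac dm.\tag{2}$$

Our benchmark is the right side of Eq. 2 for the best $p$ and $d$. The cost of finding them will involve

$$\tau_d(p)=\sum_{i>d}\frac1{\mu_i(p)},\qquad D-d\le\tau_d(p)\le\frac{D-d}{\mu_{d+1}(p)}.\tag{3}$$

Suppose the backbone spans all functions on a finite input space and the augmentations preserve the input distribution. Then $I-L_p$ is the lazy, symmetrised augmentation walk. If this walk is irreducible, $\tau_1(p)$ is its expected hitting time between two independent inputs [1].

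### 3.3. Downstream Task Learning

For $\lambda\in\mathbb R_{\ge0}^K$, write

$$|\lambda|=\sum_j\lambda_j,\qquad L_\lambda=\sum_j\lambda_jL_j,\qquad R_\lambda=(I+L_\lambda)^{-1}.$$

We write $M_+$ for the positive part of a symmetric matrix $M$. Set

$$r=\big\lceil8\ln\big(Km(1+\log_2m)^K\big)\big\rceil,\qquad n=\lfloor m/(4r)\rfloor.\tag{4}$$

If $n=0$, the learner returns zero. Otherwise it forms $2r$ disjoint batches of $n$ examples. Let $z_1,z_1',\dots,z_r,z_r'$ be the batch means of $y\phi(x)$. Let $\bar z$ be the mean over the remaining examples, of which there are at least $m/2$.

**Policy Design** Given a guess $\hat s$ for the sensitivities, we score $\lambda$ by

$$F(\lambda;\hat s)=\langle\lambda,\hat s\rangle+\frac{\operatorname{tr}(I-L_\lambda)_+}{m}+\frac{\sqrt{|\lambda|\operatorname{tr}R_\lambda}}{n}.\tag{5}$$

The three terms account for approximation, for fitting the readout, and for testing the guess. The search space $\mathcal S$ consists of all $\lambda\ge0$ for which $|\lambda|$ is a power of two in $[1/m,2m]$.

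**Test Design** With $R=R_\lambda$, define

$$A_j=L_jR+RL_j-\tfrac32RL_jR+L_jR^2L_j,\qquad e_j=\frac{14+6\|L_jR\|_F}{n}.\tag{6}$$

Let $\hat a_j$ be a median of the $r$ numbers $z_b^\top A_jz_b'$, and put

$$\ell_j(\lambda)=\min\{1,(\hat a_j-e_j)/3\}.\tag{7}$$

With high probability, $\ell_j$ is a lower bound on $s_j$. It may be far below $s_j$. However, Lemma 2 shows that these bounds cannot all be small if the feature chosen by $\lambda$ fits the task poorly.

**Training Strategy**

1. Set $\hat s_j=1/n$ for every $j$.
2. By a deterministic rule, choose $\lambda\in\mathcal S$ minimising $F(\cdot\,;\hat s)$ to within $1/m$.
3. Double every $\hat s_j$ for which $\ell_j(\lambda)>2\hat s_j$. If any was doubled, return to step 2.
4. Output $\hat\theta$, the projection of $(I-L_\lambda)_+\bar z$ onto the unit ball.

### 3.4. Theoretical Analysis

**Theorem 1.** *In the setting of Section 3.1, the procedure above runs in time polynomial in $D$, $K$ and $m$. For every policy $p$ and every width $0\le d<D$ with $\mu_{d+1}(p)>0$,*

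$$\mathbb E\|\hat\theta-\theta\|^2\le C\left(\frac{s(p)}{\mu_{d+1}(p)}+\frac{d+r\sqrt{\tau_d(p)}}{m}\right),$$

*where $C$ is an absolute constant and $r=O(K\log\log m+\log m)$ is given by Eq. 4.*

The running time is analysed in Section 4. All other proofs are in the supplementary material.

**Discussion** Suppose the task is exactly invariant to an unknown subset of the augmentations, and the readouts with those invariances form a space of dimension $d$. Take $p$ uniform on the subset. Then $O((d+r\sqrt{\tau_d(p)})/\varepsilon)$ labels suffice for excess risk $\varepsilon$. Whenever $d\ge r\sqrt{\tau_d(p)}$, this is within a constant of the guarantee for a learner that knows the subset.

The factors of $R$ in Eq. 6 are what produce the square root. Measuring $s_j$ directly with the same estimator has noise proportional to $\|L_j\|_F$, which can be $\sqrt D$. Eq. 2 then divides that noise by $\mu_{d+1}$. By Eq. 3, our overhead scales at most as $\sqrt{D/\mu_{d+1}}$, in place of $\sqrt D/\mu_{d+1}$.

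## 4. Implementation details

We count arithmetic operations and treat eigendecomposition as a polynomial-time primitive.

**Policy optimisation:** The set $\mathcal S$ is a union of $O(\log m)$ simplices, and $F$ is convex on each. Its first term is linear. Its second is convex because

$$\operatorname{tr}(I-L)_+=\max_{0\preceq W\preceq I}\operatorname{tr}\big(W(I-L)\big).$$

For the third, Cauchy–Schwarz gives, for $X\succ0$,

$$\frac1{\operatorname{tr}X^{-1}}=\min\{\operatorname{tr}(WXW):W=W^\top,\ \operatorname{tr}W=1\}.$$

This is positive and concave in $X$, so its power $-1/2$ is convex. On each simplex, $F$ has a Lipschitz constant polynomial in $D$, $K$ and $m$. Projected subgradient descent therefore performs step 2 in polynomial time.

**Number of rounds:** Since $\ell_j\le1$, every $\hat s_j$ stays in $\{2^i/n:i\ge0\}\cap(0,1]$. There are at most $1+K\log_2n$ rounds, and at most $(1+\log_2m)^K$ possible values of $\hat s$.

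## 5. Results

**Can an efficient learner use fewer labels?** We use the standard decision form of LPN [5, 6].

*LPN assumption.* Fix any $\eta\in(0,1/2)$. Draw $\sigma$ and polynomially many vectors $a_i$ independently and uniformly from $\mathbb F_2^k$. Label each $a_i$ by $(-1)^{\langle a_i,\sigma\rangle}$, flipped independently with probability $\eta$. Every randomised polynomial-time algorithm has advantage $o(1)$, as $k\to\infty$, in distinguishing these examples from examples with uniformly random labels.

**Theorem 2.** *Assume LPN, and fix $\alpha\in[1,2]$ and $\delta\in(0,1/2)$. There is a sequence of random instances of the setting of Section 3.1, with $D\to\infty$, having the following properties. Inputs are uniform on a set of size polynomial in $D$. The augmentations are $K\le D^\delta$ permutations of this set. Labels are $\pm1$, and $\|\theta\|^2=1/4$. Moreover:*

*(a) Some policy $p$ has $s(p)=0$, $\mu_2(p)>0$ and $\tau_1(p)\le D^{\alpha+\delta}$.*

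*(b) Exhaustive search has expected excess risk $O(\sqrt{K/m})$.*

*(c) Every randomised polynomial-time learner, given complete tables of the backbone and augmentations and $m\le D^{\alpha/2-\delta}$ labelled examples, has*

$$\mathbb E\|\hat\theta-\theta\|^2\ge\tfrac14-o(1).$$

*The expectation includes the random instance.*

The zero predictor already has excess risk $1/4$. So efficient learners gain nothing on these tasks from $D^{\alpha/2-\delta}$ labels, while Theorem 1 gives vanishing risk from $D^{\alpha/2+2\delta}$. Since $\delta$ is arbitrary, the exponent is tight. Taking $\alpha>1$ also shows that $\sqrt\tau$ cannot be replaced by $\sqrt D$.

**Can a compact ensemble avoid this cost?** The learner in Theorem 2 is unrestricted apart from its running time. It may pre-train an ensemble, stack or concatenate the members, fine-tune, or learn augmentation strengths. The bound applies whenever the whole pipeline, including pre-training, takes polynomial time.

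**Can one compete with the exact approximation error?** Theorem 1 uses the right side of Eq. 2. Under the same assumption, it cannot use the left side.

**Proposition 3.** *Assume LPN and fix $\delta\in(0,1/2)$. There are random instances with $D\to\infty$, $K\le D^\delta$ and $\|\theta\|^2=1/4-o(1)$ in which some policy satisfies*

$$\|(I-P_{p,1})\theta\|^2=o(1),\qquad\tau_1(p)\le D^{1+\delta},$$

*but every randomised polynomial-time learner with $m\le D^{1-\delta}$ labels has expected excess risk at least $1/4-o(1)$.*

**Can the backbone be designed to remove the overhead?** It can when the augmentations have enough algebraic structure. Suppose that, in a known unitary basis,

$$\mathbb C^D=\bigoplus_\rho\mathbb C^{k_\rho}\otimes\mathbb C^{n_\rho},\qquad L_j=\bigoplus_\rho L_{j,\rho}\otimes I_{n_\rho}\quad\text{for all }j.\tag{8}$$

Put $c=\max\{1,\max_\rho k_\rho/n_\rho\}$.

**Theorem 4.** *In the setting of Section 3.1, suppose Eq. 8 holds. There is a polynomial-time learner such that, for every policy $p$ and every projection $P\ne0$ onto a sum of eigenspaces of $L_p$,*

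$$\mathbb E\|\hat\theta-\theta\|^2\le C\left(\|(I-P)\theta\|^2+\frac{c\operatorname{rank}(P)\log(2Dm)}m\right),$$

*where $C$ is an absolute constant. One can take $c=1$ in either of these cases:*

*(i) The matrices $L_j$ commute.*

*(ii) The augmentations are drawn, independently of the input, from a finite group $G$ that preserves the input distribution, and $\phi$ is the whitening of $(\psi(gx))_{g\in G}$. Here $\psi$ is any encoder for which this vector has a nonsingular second moment.*

In these cases a single backbone and a single learning rule compete with the exact approximation error of every policy. The bound does not depend on $K$ or on any hitting time.

## 6. Conclusion

For linear heads under squared loss, the right invariances can be exploited in polynomial time at a label cost governed by the square root of a hitting time. Under LPN this cost is necessary in the worst case, although suitable equivariant backbones avoid it. Our bounds do not determine the optimal dependence on $K$. They also assume exact knowledge of the unlabelled second moments, and the upper bounds do not cover nonlinear heads. These are natural directions for further work.

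# Supplementary Material

## A. Proof of Theorem 1

Throughout, we use $\operatorname{Cov}(y\phi(x))\preceq\mathbb E[y^2\phi(x)\phi(x)^\top]\preceq I$.

**Lemma 1.** *Fix a symmetric matrix $A$, and let $\hat a$ be a median of $z_b^\top Az_b'$ over $b\le r$. With probability at least $1-e^{-r/8}$,*

$$|\hat a-\theta^\top A\theta|\le\frac{3\|A\theta\|}{\sqrt n}+\frac{2\|A\|_F}{n}.\tag{9}$$

*Proof.* Write $z_b=\theta+\xi$ and $z_b'=\theta+\xi'$. The vectors $\xi,\xi'$ are independent and centred, with covariance at most $I/n$. The error of one pair is

$$\xi^\top A\theta+\theta^\top A\xi'+\xi^\top A\xi'.$$

These terms are centred and uncorrelated, so the variance is at most $2\|A\theta\|^2/n+\|A\|_F^2/n^2$. By Chebyshev's inequality, each pair violates the bound in Eq. 9 with probability at most $1/4$. By Hoeffding's inequality, at least half the pairs do so with probability at most $e^{-r/8}$. ∎

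**Lemma 2.** *Fix $\lambda\ge0$, and suppose Eq. 9 holds for each $A_j$ in Eq. 6. Then $\ell_j\le s_j$ for every $j$, and*

$$\|(I-R_\lambda)\theta\|^2\le\tfrac32\langle\lambda,\ell\rangle+\frac{14|\lambda|+6\sqrt{|\lambda|\operatorname{tr}R_\lambda}}n.\tag{10}$$

*Proof.* Write $R=R_\lambda$ and

$$t_j=\theta^\top L_jR\theta,\qquad u_j=\theta^\top RL_jR\theta,\qquad w_j=\|RL_j\theta\|^2.$$

Then $\theta^\top A_j\theta=2t_j-\frac32u_j+w_j$. We can also write

$$A_j=(I-\tfrac32R)L_jR+(I+L_jR)RL_j.$$

The two factors in parentheses have operator norms at most $1$ and $2$. Since $L_j^2\preceq L_j$, it follows that

$$\|A_j\theta\|\le\sqrt{u_j}+2\sqrt{w_j},\qquad\|A_j\|_F\le3\|L_jR\|_F.$$

Now $3\sqrt{u_j/n}\le u_j/2+9/(2n)$ and $6\sqrt{w_j/n}\le w_j+9/n$. Eq. 9 therefore gives

$$|\hat a_j-\theta^\top A_j\theta|\le u_j/2+w_j+e_j,$$

which rearranges to

$$2(t_j-u_j)-2e_j\ \le\ \hat a_j-e_j\ \le\ 2t_j-u_j+2w_j.\tag{11}$$

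We have $s_j-2t_j+u_j=(\theta-R\theta)^\top L_j(\theta-R\theta)\ge0$ and $w_j\le\theta^\top L_j^2\theta\le s_j$. So the right side of Eq. 11 is at most $3s_j$. As $s_j\le1$, this proves that $\ell_j=(\hat a_j-e_j)/3\le s_j$.

Next, $L_\lambda R=I-R$ implies

$$\sum_j\lambda_j(t_j-u_j)=\theta^\top(I-R)L_\lambda R\theta=\|(I-R)\theta\|^2.$$

Summing the left inequality of Eq. 11 with weights $\lambda_j$ thus gives

$$\|(I-R)\theta\|^2\le\tfrac32\langle\lambda,\ell\rangle+\sum_j\lambda_je_j.$$

Finally, by Cauchy–Schwarz,

$$\sum_j\lambda_j\|L_jR\|_F\le\Big(|\lambda|\sum_j\lambda_j\operatorname{tr}(RL_j^2R)\Big)^{1/2}\le\sqrt{|\lambda|\operatorname{tr}(RL_\lambda R)}\le\sqrt{|\lambda|\operatorname{tr}R}.$$

Substituting the definition of $e_j$ yields Eq. 10. ∎

*Proof of Theorem 1.* Fix $p$ and $d$, and write $\mu=\mu_{d+1}(p)\le1$ and $\tau=\tau_d(p)\ge1$. The squared error is always at most $4$, so the claim is trivial if $n=0$. Otherwise put $\kappa=m/n\in[4r,8r]$. For the same reason, we may assume $\kappa\sqrt\tau\le m$.

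**All tests are accurate.** Each possible value of $\hat s$ determines $\lambda$ without reference to the labels. By Lemma 1 and a union bound, Eq. 9 holds for all these $\lambda$ and all $j$, except with probability

$$K(1+\log_2m)^Ke^{-r/8}\le1/m.$$

The exceptional event contributes at most $4/m$ to the risk. Outside it, a coordinate is doubled only when $2\hat s_j<\ell_j\le s_j$. Hence, throughout the run,

$$1/n\le\hat s_j\le s_j+1/n.\tag{12}$$

**The final score bounds the risk.** Let $\hat\lambda$ and $\hat s$ be the final values, so that $\ell_j\le2\hat s_j$ for all $j$. By Eq. 12, $|\hat\lambda|/n\le\langle\hat\lambda,\hat s\rangle$. Lemma 2 then gives

$$\|(I-R_{\hat\lambda})\theta\|^2\le17\langle\hat\lambda,\hat s\rangle+\frac{6\sqrt{|\hat\lambda|\operatorname{tr}R_{\hat\lambda}}}n.$$

Put $W=(I-L_{\hat\lambda})_+$. Since $\min(t,1)\le2t/(1+t)$ for $t\ge0$, we have $\|(I-W)\theta\|\le2\|(I-R_{\hat\lambda})\theta\|$. The vector $\bar z$ is independent of the batches, and $W^2\preceq W$. So, conditionally on the batches,

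$$\mathbb E\|W\bar z-\theta\|^2\le4\|(I-R_{\hat\lambda})\theta\|^2+\frac{2\operatorname{tr}W}m\le68F(\hat\lambda;\hat s).\tag{13}$$

Projection onto the unit ball cannot increase the error.

**Some candidate has a small score.** Let $\Lambda_0=\min\{1/\mu,\sqrt\tau/\kappa\}$, which lies in $[1/m,m]$. Choose a power of two $\Lambda\in[\Lambda_0,2\Lambda_0)$, and put $\lambda=\Lambda p\in\mathcal S$. We bound the three terms of $F(\lambda;\hat s)$.

First, Eq. 12 and $\kappa\ge4$ give

$$\langle\lambda,\hat s\rangle\le\Lambda s(p)+\frac{\kappa\Lambda}m\le\frac{2s(p)}\mu+\frac{\kappa\sqrt\tau}{2m}.$$

Second, $\operatorname{tr}(I-L_\lambda)_+$ is at most the number of indices with $\Lambda\mu_i(p)<1$. If $\Lambda\ge1/\mu$, there are at most $d$. Otherwise $\Lambda\ge\sqrt\tau/\kappa$, and there are at most $d+\tau/\Lambda\le d+\kappa\sqrt\tau$.

Third, $\operatorname{tr}R_\lambda\le d+\tau/\Lambda$, so

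$$\frac{\sqrt{\Lambda\operatorname{tr}R_\lambda}}n\le\frac{\kappa\sqrt{\Lambda d}+\kappa\sqrt\tau}m\le\frac{\sqrt{2d\kappa\sqrt\tau}+\kappa\sqrt\tau}m\le\frac{d+\frac32\kappa\sqrt\tau}m.$$

Adding these bounds and the optimisation error gives

$$F(\hat\lambda;\hat s)\le\frac{2s(p)}\mu+\frac{2d+3\kappa\sqrt\tau+1}m.$$

Together with Eq. 13 and $\kappa\le8r$, this proves the theorem. ∎

## B. Proofs of Theorem 2 and Proposition 3

### B.1. Construction

Let $k\to\infty$, $N=k^{\lceil8/\delta\rceil}$ and $B=\lceil N^{\alpha-1}\rceil$.

**Nodes.** Take a binary tree of depth $O(\log N)$ on $N$ vertices, which we call *hubs*. Give each hub $h$ an independent uniform vector $a(h)\in\mathbb F_2^k$. For each tree edge $e=(h,h')$, add *path nodes* $v_{e,0},\dots,v_{e,k}$. The vector $a(v_{e,i})$ takes its first $i$ coordinates from $a(h')$ and the rest from $a(h)$. We attach the end $v_{e,0}$ to $h$ and the end $v_{e,k}$ to $h'$. The total number of nodes is

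$$D=N+(N-1)(k+1).$$

**Inputs.** Each hub consists of $B$ points, and each path node of one point. There are $Z=NB+(N-1)(k+1)$ points in all. An input $x$ is a uniform point together with an independent uniform sign $b$. Let $v(x)$ be its node, and let $\pi(v)$ be the probability of node $v$. The backbone is

$$\phi(x)=b\,\mathbf e_{v(x)}/\sqrt{\pi(v(x))},$$

where $\mathbf e_v$ is a standard basis vector. It is whitened.

**Augmentations.** The permutation $T_0$ preserves signs. At each hub, it moves the $B$ hub points and the attached path ends, of which there are at most three, around a single cycle.

For $1\le i\le k$ and $t\in\mathbb F_2$, the permutation $T_{i,t}$ exchanges

$$(v_{e,i-1},\,b)\quad\text{and}\quad\big(v_{e,i},\ b(-1)^{t(a(h)+a(h'))_i}\big)$$

for every edge $e=(h,h')$ and sign $b$. It fixes all other inputs. Thus $K=2k+1\le D^\delta$ for large $k$.

**Labels.** Draw $\sigma\in\mathbb F_2^k$ uniformly, and put

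$$g_\sigma(x)=b(-1)^{\langle a(v(x)),\sigma\rangle}.$$

The label is $g_\sigma(x)$, flipped independently with probability $1/4$. So $\mathbb E[y\mid x]=g_\sigma(x)/2=\langle\theta,\phi(x)\rangle$ and $\|\theta\|^2=1/4$.

### B.2. Parts (a) and (b)

The function $g_\sigma$ is invariant under $T_0$ and every $T_{i,\sigma_i}$. Let $p$ be uniform on these $k+1$ permutations. Then $s(p)=0$.

Join two nodes if one of these permutations sends a point of one to a point of the other. The resulting graph $\Gamma$ is connected and has diameter $\Delta=O(k\log N)$. For $u\in\mathbb R^D$, define

$$U(v)=(-1)^{\langle a(v),\sigma\rangle}u_v/\sqrt{\pi(v)},$$

so that $\langle u,\phi(x)\rangle=g_\sigma(x)U(v(x))$. By Eq. 1,

$$u^\top L_pu\ge\frac1{4(k+1)Z}\sum_{\{v,v'\}\in\Gamma}(U(v)-U(v'))^2.$$

Hence the kernel of $L_p$ is spanned by $\theta$, and $\mu_2(p)>0$.

If $u\perp\theta$, then $U$ has mean zero under $\pi$, so $|U(v)|\le\max_{v'}|U(v)-U(v')|$. Cauchy–Schwarz along a shortest path gives

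$$u_v^2=\pi(v)U(v)^2\le4(k+1)Z\Delta\,\pi(v)\,u^\top L_pu.$$

The diagonal entry at $v$ of the pseudoinverse of $L_p$ is the maximum of $u_v^2/u^\top L_pu$ over nonzero $u\perp\theta$. Summing over $v$ gives

$$\tau_1(p)\le4(k+1)Z\Delta=O(k^2Z\log N).\tag{14}$$

Since $Z=O(kN^\alpha)$ and $k\le N^{\delta/8}$, this is at most $D^{\alpha+\delta}$ for large $k$. This proves (a).

For (b), choose $\hat\sigma$ to maximise the empirical correlation of $g_{\hat\sigma}$ with the labels, and predict $g_{\hat\sigma}/2$. The excess risk equals $\mathbb E[yg_\sigma]-\mathbb E[yg_{\hat\sigma}]$. By Hoeffding's inequality over the $2^k$ candidates, its expectation is $O(\sqrt{k/m})$.

### B.3. Part (c)

For large $k$, the bound on $m$ gives $m\le N^{\alpha/2-\delta/2}\le N^{1-\delta/2}$. Draw $m$ training inputs and one test input.

**The sampled nodes are well separated.** Define the *support* of a hub $h$ to be $\{h\}$, and that of a path node on $(h,h')$ to be $\{h,h'\}$. Put $q=\lceil2/\delta\rceil$. Let $\mathcal G$ be the event that:

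- no node is sampled more than $q$ times;
- distinct sampled nodes have disjoint supports;
- the test node is sampled only once.

Some hub is sampled more than $q$ times with probability at most $N((m+1)/N)^{q+1}=o(1)$. The test node is a hub that also occurs in training with probability at most $m/N=o(1)$.

Any other failure requires one sample at a path node and a second sample whose support meets that of the first. Path nodes have total probability at most $(k+1)/B$. The nodes whose supports meet a given tree edge have total probability at most

$$\frac{2B+5(k+1)}Z\le\frac{7(k+1)}N.$$

These failures therefore have probability at most

$$\frac{7(k+1)^2(m+1)^2}{NB}=O(k^2N^{-\delta})=o(1).$$

Thus $\Pr(\mathcal G)=1-o(1)$.

**One LPN label supplies all labels at a node.** We use the simulation by randomised response from [14]. For $j\le q$ and $\chi\in\{\pm1\}$, let $Q_\chi$ be the law of $j$ copies of $\chi$, each flipped independently with probability $1/4$. Set $\eta=1/(1+3^q)$ and

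$$W_\chi=\frac{(1-\eta)Q_\chi-\eta Q_{-\chi}}{1-2\eta}.$$

This is a probability distribution, because $Q_{-\chi}\le3^qQ_\chi$ pointwise. It satisfies

$$(1-\eta)W_\chi+\eta W_{-\chi}=Q_\chi.$$

So if $\zeta$ is $\chi$ flipped with probability $\eta$, then a draw from $W_\zeta$ has law $Q_\chi$.

**The reduction.** Suppose we are given $m+1$ LPN examples with noise rate $\eta$. Draw the $m+1$ inputs, whose distribution does not depend on the vectors $a(h)$. If $\mathcal G$ fails, accept with probability $1/2$.

Otherwise, assign a separate LPN example $(a,\zeta)$ to each distinct sampled node $v$. The vector $a(v)$ consists of $k$ bits of the table $(a(h))_h$. On $\mathcal G$, different sampled nodes use disjoint sets of bits. Set these bits so that $a(v)=a$, and fill the rest of the table uniformly. Draw the labels at $v$ from $W_\zeta$, and multiply them by the signs of their inputs.

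Construct the augmentations from the table and run the learner on the training examples. Let $\hat f(x)$ be $\langle\hat\theta,\phi(x)\rangle$ clipped to $[-1/2,1/2]$. Using the test pair $(x,y)$, accept with probability $1/2+\hat f(x)y$. The reduction takes time polynomial in $k$.

If the LPN labels are uniform, then on $\mathcal G$ the test label is a uniform sign independent of $\hat f(x)$. The acceptance probability is exactly $1/2$.

If they are noisy parities, then conditionally on any inputs in $\mathcal G$, the table, secret and labels have exactly the law in Section B.1. In that experiment, $f(x)=\mathbb E[y\mid x]=\langle\theta,\phi(x)\rangle$ lies in $[-1/2,1/2]$. Hence

$$\mathbb E\|\hat\theta-\theta\|^2\ge\mathbb E(\hat f-f)^2\ge\|\theta\|^2-2\,\mathbb E[\hat f(x)y].$$

The acceptance probability is therefore at least

$$\tfrac12+\tfrac12\big(\|\theta\|^2-\mathbb E\|\hat\theta-\theta\|^2\big)-\tfrac12\Pr(\mathcal G^c).$$

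The LPN assumption forces $\mathbb E\|\hat\theta-\theta\|^2\ge\|\theta\|^2-o(1)$. ∎

### B.4. Proposition 3

Use the same construction with $B=k^2$, but make the labels at path nodes uniformly random. Write $\theta^0$ for the original readout and $\theta$ for the new one, which is $\theta^0$ restricted to the hubs. Then

$$\|\theta-\theta^0\|^2\le\frac{k+1}{4B}=o(1).$$

The kernel of $L_p$ is still spanned by $\theta^0$, so $\|(I-P_{p,1})\theta\|^2=o(1)$. Eq. 14 gives $\tau_1(p)=O(k^4N\log N)\le D^{1+\delta}$.

In the reduction, samples at path nodes now receive fresh random labels and use no LPN example. So $\mathcal G$ need only require that no hub is sampled more than $q$ times, and that a test hub does not occur in training. Since $m\le D^{1-\delta}\le N^{1-\delta/2}$ for large $k$, the first two probability estimates in Section B.3 give $\Pr(\mathcal G)=1-o(1)$. The rest of the argument is unchanged. ∎

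## C. Proof of Theorem 4

We use Minsker's estimator [19], applied to Hermitian dilations. Let $Z$ be a random $a\times b$ complex matrix with $\|\mathbb EZZ^*\|\le v$ and $\|\mathbb EZ^*Z\|\le v$, where $v$ is known. From $m$ independent copies, one can compute in polynomial time a matrix $M$ such that, with probability at least $1-\beta$,

$$\|M-\mathbb EZ\|^2\le\frac{2v\ln(2(a+b)/\beta)}m.$$

Regard block $\rho$ of $y\phi(x)$ as a $k_\rho\times n_\rho$ matrix $Z_\rho$, with mean $\Theta_\rho$. The bound $\mathbb E[y^2\phi\phi^\top]\preceq I$ gives

$$\mathbb EZ_\rho Z_\rho^*\preceq n_\rho I,\qquad\mathbb EZ_\rho^*Z_\rho\preceq k_\rho I.$$

Take $v=cn_\rho$ and $\beta=1/(Dm)$. With probability at least $1-1/m$, every block satisfies

$$\|M_\rho-\Theta_\rho\|\le\varepsilon_\rho,\qquad\varepsilon_\rho^2=\frac{2cn_\rho\ln(4D^2m)}m.$$

Let $\hat\Theta_\rho$ keep the singular values of $M_\rho$ that exceed $2\varepsilon_\rho$. The learner reassembles the blocks, takes the real part, and projects onto the unit ball. The last two operations cannot increase the error.

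Fix a block and drop its index. Let $\Theta'$ keep the $t$ singular values of $\Theta$ that exceed $\varepsilon$. By Weyl's inequality, $\hat\Theta$ has rank at most $t$. So $\hat\Theta-\Theta'$ has rank at most $2t$ and operator norm at most $4\varepsilon$. Writing $\varsigma_i$ for the singular values of $\Theta$, we get

$$\|\hat\Theta-\Theta\|_F^2\le64t\varepsilon^2+2\sum_{i>t}\varsigma_i^2\le64\sum_i\min(\varsigma_i^2,\varepsilon^2).$$

The projection $P$ is a polynomial in $L_p$, so it has the form $\bigoplus_\rho P_\rho\otimes I_{n_\rho}$. By the Eckart–Young theorem, the last sum is at most

$$\|(I-P_\rho)\Theta_\rho\|_F^2+\varepsilon_\rho^2\operatorname{rank}P_\rho.$$

Sum over blocks, using $\operatorname{rank}P=\sum_\rho n_\rho\operatorname{rank}P_\rho$, and add $4/m$ for the exceptional event. This gives the stated bound.

In case (i), a common eigenbasis gives $k_\rho=n_\rho=1$.

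In case (ii), $G$ acts on $(\psi(gx))_{g\in G}$ by a permutation representation $\Pi$, which consists of $\dim\psi$ copies of the regular representation. The second moment commutes with $\Pi$. So symmetric whitening preserves the identity $\phi(gx)=\Pi(g)\phi(x)$, and

$$L_j=\tfrac14\,\mathbb E\big[(I-\Pi(T_j))(I-\Pi(T_j))^\top\big].$$

The Fourier transform on $G$ then gives Eq. 8 with $k_\rho=\dim\rho$ and $n_\rho=\dim\rho\cdot\dim\psi$. Hence $c=1$. ∎
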